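# A SHORT CONVERGENCE PROOF FOR THE INEXACT PROXIMAL BUNDLE METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oliveira, Sagastizábal, and Scheimberg solve two-stage stochastic programs with Kiwiel's inexact proximal bundle method. Their approach rests on Kiwiel's theorem that the method asymptotically minimizes a convex function up to twice the oracle error. We give a short, self-contained proof of this theorem, with the original constants and stepsize rules. The feasible set may be unbounded, and the infimum may be unattained or infinite. The proof evaluates one elementary inequality at three points and extracts no subsequences. It assumes bounded oracle errors, and subgradient estimates that are bounded on bounded sets. The second condition is automatic for finite-valued objectives, as in Kiwiel's theorem, and an example shows that it cannot be dropped for extended-valued ones.

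**Key words.** bundle methods, inexact oracles, noise attenuation, two-stage stochastic linear programs

**AMS subject classifications.** 90C25, 90C15, 65K05

## 1. Introduction.

Evaluating the objective of a two-stage stochastic linear program takes one linear program per scenario. With many scenarios, it is attractive to solve only a few of these programs and estimate the others. Oliveira, Sagastizábal, and Scheimberg [10] propose three oracles of this kind and combine them with the bundle method of Kiwiel [6]. Their guarantee is the convergence theorem in [10, sect. 3], quoted there from [6, Thm. 3.9]. That theorem is the subject of this work.

Three features of the method complicate its analysis. The cuts may lie above the objective. A *noise attenuation* step may increase the stepsize without any prescribed cap. Finally, null steps may decrease the stepsize without any prescribed floor.

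Bundle methods for subgradients of unknown accuracy were studied in [4], and [6] also allows such errors in the function values. The proof in [6] goes through an optimality measure $V_k$. It shows that $V_k$ vanishes along a subsequence, treating separately the runs with infinitely many serious steps, the null-step tails with infinitely many noise corrections, and the remaining null-step tails. Vanishing stepsizes and unbounded iterates call for further arguments. A general theory covering many oracles and variants is developed in [9]. The recent complexity analyses [2], [7], [8] concern exact oracles and attained minima, so they do not give the theorem considered here.

Our proof does not study the limit of $V_k$. We suppose from the outset that some feasible point is better than the theorem permits. This one point bounds the serious iterates and caps the stepsizes. Next, the test that authorizes a shorter stepsize gives an inequality with $V_k$ as a factor on *both* sides, and cancelling that factor gives a floor for the stepsizes. This rules out every type of run except a noise-free tail of null steps, on which the predicted decrease obeys a contraction.

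The basic tools are not new. Lemma 3.1 is the standard three-point inequality together with its usual consequence for null steps; see [5, Chap. XV], [7, Lem. 2], and [8, Lem. 4.1]. The quantity $w_k$ below is the proximal gap of the model used in [2] and [8]. Tracking the distance to a hypothetical better point is classical [1]. The rules of the algorithm, and the use of the stepsize test to deal with small stepsizes, are due to [6]. What we contribute is the cancellation and an order of argument that removes the case analysis. We know of no comparably short proof for the unmodified method.

Section 2 states the assumptions. Section 3 contains the algorithm and the entire convergence proof. Section 4, which that proof does not use, checks the assumptions for the oracles of [10] and shows that the boundedness condition cannot be omitted. A few comments close the paper.

## 2. General setting.

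Let $X\subseteq\mathbb R^n$ be nonempty, closed, and convex. Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be convex, lower semicontinuous, and finite on $X$. We set $f_*:=\inf_X f\ge-\infty$. For fixed but unknown errors $\epsilon_f,\epsilon_g\ge0$, write
$$\varepsilon:=\epsilon_f+\epsilon_g,\qquad \eta:=\epsilon_f+2\epsilon_g,\qquad\text{so that}\quad \epsilon_f+\eta=2\varepsilon .$$

**Assumption 1.**

(i) At each $x\in X$, the oracle returns $f_x$ and $g_x$ such that
$$f_x\in[f(x)-\epsilon_f,\ f(x)+\epsilon_g],\qquad f(u)\ge f(x)+g_x^\top(u-x)-\varepsilon\quad\text{for all }u\in X. \tag{2.1}$$

(ii) The vectors $g_x$ returned on any bounded subset of $X$ form a bounded set.

Condition (3.3) of [10] is (2.1) with $u$ ranging over all of $\mathbb R^n$, that is, with $g_x\in\partial_\varepsilon f(x)$. When $f$ is finite-valued, as in [6], that condition already implies item (ii). Indeed, for $g_x\neq0$ the choice $u=x+g_x/\|g_x\|$ gives $\|g_x\|\le f(u)-f(x)+\varepsilon$, and $f$ is bounded on bounded sets. Thus Assumption 1 adds nothing to the hypotheses of Kiwiel's theorem.

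We use (2.1) only through the two consequences
$$f(x)\le f_x+\epsilon_f,\qquad f_x+g_x^\top(u-x)\le f(u)+\eta\quad\text{for all }u\in X. \tag{2.2}$$

## 3. The inexact bundle method.

### 3.1. The algorithm.

At a trial point $z^j$ the oracle returns $f_z^j$ and $g^j$, which define the cut $f_j(u):=f_z^j+(g^j)^\top(u-z^j)$. Iteration $k$ has a serious point $x^k$ with oracle value $f_x^k$, a stepsize $t_k>0$, and a model $\check f_k:=\max_{j\in J^k}f_j$, where $J^k\subseteq\{1,\dots,k\}$. The next trial point is
$$z^{k+1}:=\arg\min_{u\in X}\Big\{\check f_k(u)+\frac1{2t_k}\|u-x^k\|^2\Big\}. \tag{3.1}$$
With it we associate
$$p^k:=\frac{x^k-z^{k+1}}{t_k},\quad v_k:=f_x^k-\check f_k(z^{k+1}),\quad \alpha_k:=v_k-t_k\|p^k\|^2,\quad V_k:=\max\{\|p^k\|,\alpha_k\}.$$

The optimality condition for (3.1) provides convex weights $\nu_j^k$, supported on the cuts active at $z^{k+1}$, such that $p^k-\sum_j\nu_j^kg^j$ is normal to $X$ at $z^{k+1}$. Hence the aggregate cut $\bar f_k:=\sum_{j\in J^k}\nu_j^kf_j$ satisfies
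$$\check f_k(z^{k+1})+(p^k)^\top(u-z^{k+1})\ \le\ \bar f_k(u)\ \le\ f(u)+\eta\qquad\text{for all }u\in X, \tag{3.2}$$
where the second inequality comes from (2.2).

The following is Algorithm 1 of [10], with its noise marker written as a flag.

**Algorithm 1 (inexact bundle method).**

**Step 0.** Choose $x^1\in X$, $\epsilon_V\ge0$, $\kappa\in(0,1)$, and $0<t_1\le\tau_1$. Call the oracle at $z^1:=x^1$. Put $f_x^1:=f_z^1$, $J^1:=\{1\}$, and $k:=1$. The flag is off.

**Step 1.** Solve (3.1).

**Step 2.** Stop if $V_k\le\epsilon_V$.

**Step 3.** If $v_k<-\alpha_k$, *noise is detected*: multiply $t_k$ by 10, replace $\tau_k$ by $\max\{\tau_k,t_k\}$, turn the flag on, and return to Step 1. Otherwise put $\tau_{k+1}:=\tau_k$.

**Step 4.** Call the oracle at $z^{k+1}$. If $f_z^{k+1}\le f_x^k-\kappa v_k$, the iteration is *serious*: put $(x^{k+1},f_x^{k+1}):=(z^{k+1},f_z^{k+1})$ and turn the flag off. Otherwise it is *null*: put $(x^{k+1},f_x^{k+1}):=(x^k,f_x^k)$.

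**Step 5.** Choose $J^{k+1}$ containing $k+1$ and every $j\in J^k$ with $\nu_j^k\neq0$.

**Step 6.** After a serious iteration, choose $t_{k+1}\in[t_k,\tau_{k+1}]$. After a null iteration, put $t_{k+1}:=t_k$, except that any $t_{k+1}\in[0.1t_k,t_k]$ is allowed if the flag is off and $V_k\le f_x^k-f_{k+1}(x^k)$. Increase $k$ by one and return to Step 1.

### 3.2. Convergence.

Let $w_k$ be the amount by which $f_x^k$ exceeds the optimal value of (3.1):
$$w_k:=v_k-\frac{1}{2t_k}\|z^{k+1}-x^k\|^2=\frac{v_k+\alpha_k}{2}.$$
Step 3 detects noise exactly when $w_k<0$. Unless stated otherwise, the quantities of iteration $k$ are those with which Step 4 is reached. For these,
$$0\le w_k\le v_k\qquad\text{and}\qquad\|z^{k+1}-x^k\|^2\le2t_kv_k. \tag{3.3}$$
If iteration $k$ is null, then $f_x^k-f_z^{k+1}<\kappa v_k$, and therefore
$$f_x^k-f_{k+1}(u)<\kappa v_k+\|g^{k+1}\|\,\|u-z^{k+1}\|\qquad\text{for all }u. \tag{3.4}$$

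**Lemma 3.1 (three-point inequality).** *At every execution of Step 1,*
$$\|u-z^{k+1}\|^2\le\|u-x^k\|^2+2t_k\big(w_k+\bar f_k(u)-f_x^k\big)\qquad\text{for all }u\in X. \tag{3.5}$$
*If iteration $k$ is null and $t_{k+1}\le t_k$, then*
$$\|z^{k+2}-z^{k+1}\|^2\le2t_k(w_k-w_{k+1}). \tag{3.6}$$

*Proof.* For (3.5), multiply the first inequality in (3.2) by $2t_k$ and substitute
$$2t_k(p^k)^\top(u-z^{k+1})=\|x^k-z^{k+1}\|^2+\|u-z^{k+1}\|^2-\|u-x^k\|^2 .$$
For (3.6), take $u=z^{k+2}$ in (3.5). Step 5 ensures that $\bar f_k\le\check f_{k+1}$. Since the serious point is unchanged and $t_{k+1}\le t_k$, we have $\bar f_k(u)+\|u-x^k\|^2/(2t_k)\le f_x^k-w_{k+1}$, which gives (3.6). ∎

**Theorem 3.2 ([6, Thm. 3.9], in the form given in [10]).** *Let Assumption 1 hold, and suppose that Algorithm 1 performs infinitely many serious or null iterations. Then*
$$f_x^k\downarrow f_x^\infty\le f_*+\epsilon_f+2\epsilon_g\qquad\text{and}\qquad\limsup_k f(x^k)\le f_*+2\varepsilon .$$
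*Every cluster point $x^*$ of $\{x^k\}$ lies in $X$ and satisfies $f(x^*)\le f_*+2\varepsilon$.*

*Proof.* Since $v_k\ge0$, the values $f_x^k$ are nonincreasing, with a limit $f_x^\infty\ge-\infty$. It suffices to prove that $f_x^\infty\le f_*+\eta$. The other claims then follow from $f(x^k)\le f_x^k+\epsilon_f$, the closedness of $X$, and the lower semicontinuity of $f$.

Suppose instead that there are $y\in X$ and $\delta>0$ with $f(y)+\eta+\delta\le f_x^k$ for all $k$. By (3.2) and (3.5) with $u=y$, every execution of Step 1 satisfies
$$\|y-z^{k+1}\|^2\le\|y-x^k\|^2+2t_k(w_k-\delta). \tag{3.7}$$
We draw four successive conclusions.

*(a) The serious points are bounded, and the serious stepsizes are summable.* A serious iteration with $w_k>\delta/2$ lowers $f_x^k$ by at least $\kappa\delta/2$. Because $f_x^k$ is bounded below, this happens finitely often. By (3.7), every other serious iteration lowers $\|y-x^k\|^2$ by at least $\delta t_k$. Hence
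$$R:=\sup_k\|y-x^k\|<\infty\qquad\text{and}\qquad\sum_{k\text{ serious}}t_k<\infty .$$

*(b) The stepsizes are bounded above.* When noise is detected, $w_k<0$, so (3.7) gives $t_k<R^2/(2\delta)$ before the multiplication by 10. Thus at all times
$$t_k\le\tau_k\le\bar t:=\max\{\tau_1,\,5R^2/\delta\}.$$

*(c) The stepsizes are bounded away from zero.* Consider any iteration $k$ at which Step 6 shortens the stepsize. Let $j\le k$ be the first iteration after the latest serious one, with $j=1$ if there has been none. The flag is off, so no noise was detected in iterations $j,\dots,k$, and (3.6) gives $w_k\le w_j$. The model $\check f_j$ contains the cut $f_j(u)=f_x^j+(g^j)^\top(u-x^j)$, computed at $z^j=x^j$. Therefore
$$w_k\le w_j\le\max_{d\in\mathbb R^n}\Big\{-(g^j)^\top d-\frac{\|d\|^2}{2t_j}\Big\}=\frac{t_j}{2}\|g^j\|^2 .$$
The right-hand side is bounded independently of $k$, by (a), (b), and Assumption 1(ii).

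Now take $u=x^k$ in (3.5). Since $\bar f_k(x^k)\le f(x^k)+\eta\le f_x^k+2\varepsilon$, we obtain
$$t_k\|p^k\|=\|z^{k+1}-x^k\|\le\sqrt{2t_k(w_k+2\varepsilon)}\le C\sqrt{t_k}$$
with $C$ independent of $k$. These points $z^{k+1}$ therefore lie in a bounded set, so $\|g^{k+1}\|\le G$ with $G$ independent of $k$. Moreover, $v_k=\alpha_k+t_k\|p^k\|^2\le(1+C\sqrt{t_k})V_k$. The test in Step 6, followed by (3.4) with $u=x^k$, yields
$$V_k\le f_x^k-f_{k+1}(x^k)<\kappa v_k+Gt_k\|p^k\|\le\big(\kappa+C\sqrt{t_k}+Gt_k\big)V_k. \tag{3.8}$$
The algorithm did not stop, so $V_k>0$. Cancelling it gives $C\sqrt{t_k}+Gt_k>1-\kappa$. Thus only stepsizes above a fixed $\sigma>0$ are ever shortened, and every stepsize is at least $\underline t:=\min\{t_1,\sigma/10\}$.

*(d) The predicted decrease tends to zero.* By (a) and (c), there are finitely many serious iterations. Once they are over, a detection of noise turns the flag on permanently and forbids any further shortening. Each detection multiplies the stepsize by 10, so by (b) there are finitely many detections. Hence, for all large $k$, iteration $k$ is null and $t_{k+1}\le t_k$.

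By (3.6), the nonnegative numbers $w_k$ converge and $z^{k+2}-z^{k+1}\to0$. By (3.7), the trial points are bounded, and so are the vectors $g^k$. Since $\check f_{k+1}\ge f_{k+1}$, inequality (3.4) with $u=z^{k+2}$ gives
$$0\le v_{k+1}\le f_x^k-f_{k+1}(z^{k+2})\le\kappa v_k+o(1).$$
As $\kappa<1$, it follows that $v_k\to0$.

By (d) and (3.3), $w_k\to0$ and $z^{k+1}-x^k\to0$. Then (3.7) gives
$$2t_k(\delta-w_k)\le\|y-x^k\|^2-\|y-z^{k+1}\|^2\to0,$$
which contradicts $t_k\ge\underline t>0$. ∎

*Remark 3.3 (finitely many oracle calls).* For $\epsilon_V=0$, the same inequality settles the runs excluded from the theorem. If the method stops, then $z^{k+1}=x^k$ and $w_k\le0$. If it cycles forever between Steps 1 and 3, then $w_k<0$ and $t_k\to\infty$ while $x^k$ stays fixed. In both cases, dividing (3.5) by $2t_k$ and using (3.2) gives $f_x^k\le f(u)+\eta$ for all $u\in X$. Hence $f(x^k)\le f_*+2\varepsilon$.

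## 4. Checking the oracle assumptions.

### 4.1. Two-stage linear programs.

For scenarios $\xi_i=(q_i,T_i,h_i)$ with probabilities $\pi_i$, $i=1,\dots,N$, the objective in [10] is
$$f(x)=c^\top x+\sum_{i=1}^N\pi_iQ_i(x),\qquad Q_i(x)=\max\{\vartheta^\top(h_i-T_ix):W^\top\vartheta\le q_i\}, \tag{4.1}$$
with every $Q_i$ finite on $X$. Given $x$, each of the three oracles of [10] returns $f_x=\ell(x)$ and $g_x=\nabla\ell$ for an affine function
$$\ell(u)=c^\top u+\sum_{i}\tilde\pi_i\,\vartheta_i^\top(h_i-T_iu).$$
Only the following features matter here.

- *Oracle 1* applies when all $q_i$ are equal, and has $\tilde\pi=\pi$. It solves the programs in (4.1) for some scenarios, and each remaining scenario reuses one of the solutions.
- *Oracle 2* has $\tilde\pi=\pi$ and divides the scenarios into groups. Each group shares a solution of one member's program, with $q_i$ replaced by the probability-weighted average over the group.
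- *Oracle 3* solves the programs for $i$ in a subset $I$. It forms $\tilde\pi$ by moving the probability of each $j\notin I$ to a scenario $i(j)\in I$ that is nearest for a dissimilarity $d$.

For Oracle 3, let $\tilde f(u):=c^\top u+\sum_{i\in I}\tilde\pi_iQ_i(u)$ and $\mu(I):=\sum_{j\notin I}\pi_jd(\xi_j,\xi_{i(j)})$. The analysis in [10, eq. (4.5)] relies on the scenario reduction estimate of [3],
$$|f-\tilde f|\le\mu(I)\quad\text{on }X. \tag{4.2}$$
This is a condition on $d$. It holds whenever $|Q_j-Q_i|\le d(\xi_j,\xi_i)$ on $X$ for all $i,j$, because $f-\tilde f=\sum_{j\notin I}\pi_j(Q_j-Q_{i(j)})$.

**Proposition 4.1 (cf. [10, Props. 4.1–4.3]).** *Let $f$ be given by (4.1).*

(i) *If the linear programming solver returns basic solutions, all three oracles satisfy Assumption 1(ii).*

(ii) *If, in addition, $X$ is bounded, then Oracle 1 satisfies (2.1) with $\epsilon_g=0$ and some finite $\epsilon_f$. Oracle 2 satisfies it with some finite $\epsilon_f=\epsilon_g$.*

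(iii) *If (4.2) holds, Oracle 3 satisfies (2.1) with $\epsilon_f=\epsilon_g=\mu(I)$.*

*Proof.* There are finitely many groupings, redistributions, and bases. With basic solutions, only finitely many functions $\ell$ can therefore occur, which proves (i).

For the other items, note that (2.1) holds as soon as $\ell(x)\ge f(x)-\epsilon_f$ and $\ell\le f+\epsilon_g$ on $X$. In (ii), the polyhedral function $f$ is continuous on the compact set $X$. So a single constant bounds $|f-\ell|$ on $X$ for all the finitely many $\ell$. For Oracle 1, each $\vartheta_i$ is feasible in (4.1), so also $\ell\le f$. In (iii), feasibility and optimality of the $\vartheta_i$ give $\ell\le\tilde f$ and $\ell(x)=\tilde f(x)$, and (4.2) completes the proof. ∎

Under these conditions Theorem 3.2 applies to all three oracles. For Oracle 3, the errors can be taken as any upper bound on the values $\mu(I)$ used in the run.

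### 4.2. Unbounded subgradient estimates.

Relatively complete recourse allows $f$ to be infinite outside $X$. In that situation, Assumption 1(ii) cannot be deleted from Theorem 3.2.

Let $X=\mathbb R^2_+$ and $f(u)=u_2+\min\{r:r=u_1,\ r\ge0\}$. Thus $f(u)=u_1+u_2$ for $u_1\ge0$, $f(u)=+\infty$ otherwise, and $f_*=0$. Take $\epsilon_f=0$, $\epsilon_g=1$, and $\epsilon_V=0$. At the points $(0,4-s)$ with $0<s\le1/4$, let the oracle return the value $f+1$ and the exact subgradient $(1-3/s,\,1)$. Elsewhere, let it return $f$ and $(1,1)$.

Suppose that $x^k=(s,4+s)$, $t_k=2s$, the model is $u_1+u_2$, and the flag is off. We can start in this state with $s=1/4$ and $\tau_1=1$. Then
$$z^{k+1}=(0,4-s),\qquad v_k=3s,\qquad\alpha_k=s/2,\qquad V_k=\sqrt5/2 .$$
No noise is detected, and the iteration is null because $5-s>4+2s$. The new cut is $u_1+u_2+1-3u_1/s$, so $f_x^k-f_{k+1}(x^k)=2\ge V_k$. Step 6 may therefore choose $t_{k+1}=s/2$.

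The next trial point is $(s/2,4+s/2)$, where the new cut is inactive. That iteration has $v_{k+1}=s$ and $\alpha_{k+1}=0$, and it is serious. Dropping the inactive cut and choosing $t_{k+2}=s$ restores the initial state with $s$ halved. Consequently $f(x^k)\to4$, whereas $f_*+2\varepsilon=2$.

## 5. Concluding remarks.

The proof of Theorem 3.2 uses the accuracy of the oracle only through (2.2). If the cuts are known to overestimate $f$ by at most some smaller constant $\eta$, it gives $f_x^\infty\le f_*+\eta$ and $\limsup_kf(x^k)\le f_*+\epsilon_f+\eta$ without any change. Step 5 enters only through the inequality $\check f_{k+1}\ge\max\{\bar f_k,f_{k+1}\}$. The bundle may therefore be compressed to these two cuts.

The argument bypasses the asymptotic behavior of $V_k$, which is not part of the theorem. For that behavior, and for its use in stopping tests, we refer to [6] and [9].
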